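# How Small Can the Experts Be? A Removal Lemma for ZipMoE Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A ZipMoE-I layer mixes $K^2$ experts $U_iV_j$ of inner dimension $r$ and can reach rank $Kr$. Counting suggests that experts of rank $r/K$ should suffice, as they do for Monarch matrices and for ZipMoE-II. We prove that they do not: if every active expert has rank $O(r/K)$, the layer has rank $o(Kr)$. The reason is an extension of the Ruzsa–Szemerédi triangle removal lemma from sets to subspaces, valid over every field.

We also prove a robust version for least squares regression. Take any orthogonal Monarch target, and let the layer use the same blocks and any constant multiple of the parameters. If its mixing weights have polynomial dynamic range, it explains a vanishing fraction of the variance, however ill-conditioned its factors are. The same holds for a random $d\times d$ permutation when $K\to\infty$, $K\le\sqrt d$ and $r=O(d/K)$. The obstruction disappears if $r$ grows by any fixed power of $K$, or if two layers are stacked.

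## 1 INTRODUCTION

Structured layers aim to give a weight matrix high rank with few parameters. The ZipMoE-I layer of Chen et al. (2026) does so by cutting a rank-$r$ product into $K\times K$ blocks, called experts, and multiplying each block by its own scalar. These $K^2$ scalars raise the attainable rank from $r$ to $Kr$. Chen et al. attribute the strength of the layer to the combination of many simple low-rank pieces.

However, the experts in their rank-$Kr$ construction each have rank $r$, the largest possible. With $K^2$ experts available, rank $r/K$ apiece would add up to the same total. Monarch matrices (Dao et al., 2022) work in exactly this way, with $K^2$ blocks of rank one forming an invertible matrix of order $K^2$. This leads to our question: **can ZipMoE-I obtain its $K$-fold gain in rank from small experts?**

When the factors are diagonal $0/1$ matrices, this is a question about triangles in graphs, and the triangle removal lemma applies. General factors need not share a basis. One vertex class of the graph is then replaced by a vector space, which the usual regularity argument cannot partition. We regularize only the graph of active experts, and we replace edge densities by the spans of a few sampled factors.

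Our contributions are the following.

- **A removal lemma for experts** (Theorem 1). Experts of small rank can almost all be made exactly zero by discarding a few input and output directions. The statement holds over every field and contains the triangle removal lemma.
- **The trade-off between expert rank and layer rank** (Theorem 2). Experts of rank $s$ give rank at most $K(r+s)/2$, and this is attained for suitable large $K$. At $s=O(r/K)$ the rank falls to $o(Kr)$.
- **A least squares lower bound** (Theorem 3). It has no norm or conditioning assumption on the factors, and it separates ZipMoE-I from Monarch matrices and from ZipMoE-II.

Section 2 discusses earlier work and Section 3 states the results. Section 4 applies them to random permutations. Sections 5 and 6 give conclusions and limitations, and the appendices contain the proofs.

## 2 RELATED WORK

**Structured Layers.** Chen et al. (2026) determine the maximum rank of ZipMoE-I. They also bound its test error from below by the singular values of the target's blocks beyond the $r$-th. That bound is zero whenever the blocks have rank at most $r$, which is the regime studied here. They leave a theoretical comparison with Monarch matrices open. ZipMoE-II coincides with the BLAST format of Lee et al. (2024), who show that it contains block low-rank matrices. We know of no earlier study of how the ranks of the experts constrain a ZipMoE-I layer.

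**Removal Lemmas and Induced Matchings.** The triangle removal lemma is due to Ruzsa and Szemerédi (1978), and Fox (2011) improved its bounds. Alon, Moitra and Sudakov (2013) construct nearly complete graphs that split into few induced matchings. We use their theorem to show that our bounds cannot be improved by a power of $K$. Theorem 2(i) is a matrix analogue of a threshold theorem of Fox, Huang and Sudakov (2017), and our extremal example adapts their Kneser graphs. The arithmetic removal lemma in vector spaces (Fox and Lovász, 2017) is a different statement: it deletes points from sets, whereas we delete dimensions from subspaces.

**Techniques We Borrow.** Choosing representatives from a regular partition goes back to Alon et al. (2000), and we use the weak regularity lemma of Frieze and Kannan (1999). The exchangeability argument for leverage scores comes from Cohen et al. (2015). The construction in Theorem 3(iii) is Strassen's (1987) quadratic degeneration of matrix multiplication, rewritten for this layer.

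## 3 MAIN RESULT

### 3.1 Model Description

Every $d_2\times d_1$ matrix is divided into $K\times K$ equal blocks, with $K\ge2$. Its *block rank* is the largest rank of a block. A *ZipMoE-I matrix of width $r$* has blocks
$$\widehat W_{ij}=a_{ij}U_iV_j,\qquad U_i\in\mathbb R^{d_2/K\times r},\quad V_j\in\mathbb R^{r\times d_1/K},\quad a_{ij}\in\mathbb R .$$
The expert $U_iV_j$ is *active* if $a_{ij}\ne0$. ZipMoE-II has blocks $U_iM_{ij}V_j$ with $M_{ij}$ diagonal.

Let $\rho(K,r,s)$ be the largest rank of a ZipMoE-I matrix of width $r$ whose active experts have rank at most $s$, where $d_1,d_2$ are arbitrary. Trivially,
$$\rho(K,r,s)\le\min\{Kr,\ K^2s\}. \tag{1}$$
The two terms agree at the *critical width* $r=Ks$. At this width ZipMoE-II contains every matrix of block rank at most $s$ (Lee et al., 2024). This includes the permutation matrices of order $K^2s$ with $s$ ones per block, so ZipMoE-II attains (1). Table 1 shows how ZipMoE-I compares.

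| Layer of width $r=Ks$ | Maximum rank |
|---|---|
| Low-rank | $r$ |
| ZipMoE-I, unrestricted experts | $Kr$ |
| ZipMoE-II, block rank at most $s$ | $Kr$ |
| ZipMoE-I, block rank at most $s$ (this paper) | $o(Kr)$, but at least $K^{1-o(1)}r$ |

Table 1: Maximum rank at the critical width.

Throughout, $o(\cdot)$ refers to $K\to\infty$, and $\log^*$ is the iterated logarithm.

### 3.2 Expressivity Analysis

**Theorem 1** (Expert removal, proof in Appendix B). *For every $\varepsilon\in(0,1)$ there is a number $B$, at most a tower of twos of height $O(\varepsilon^{-3})$, such that the following holds over every field $\mathbb F$. Let $U_1,\dots,U_K$ and $V_1,\dots,V_K$ have inner dimension $r$, and let $G\subseteq[K]^2$ be such that $\operatorname{rank}(U_iV_j)\le s$ for all $(i,j)\in G$. Then there are subspaces $\mathcal E_i\subseteq\mathbb F^{d_2/K}$ and $\mathcal F_j\subseteq\mathbb F^{d_1/K}$ such that:*

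*(i) $\sum_i\operatorname{codim}\mathcal E_i+\sum_j\operatorname{codim}\mathcal F_j\le K(\varepsilon r+Bs)$;*

*(ii) for all but $\varepsilon K^2$ pairs $(i,j)\in G$, we have $y^\top U_iV_jx=0$ for all $y\in\mathcal E_i$ and $x\in\mathcal F_j$.*

**Remark 1.** The diagonal case gives the triangle removal lemma. Take a tripartite graph with parts of size $K$ and at most $\varepsilon^2K^3/B$ triangles. Let $U_i$ and $V_j$ be the diagonal indicator matrices of the neighborhoods of $i$ and $j$ in the third part, so that $r=K$. Delete the at most $\varepsilon K^2$ edges $ij$ that lie in more than $s=\varepsilon K/B$ triangles. Apply Theorem 1 to the other edges $ij$, and delete its exceptional pairs.

Keep an edge $ic$ only if $c$ is the first nonzero position of a vector in $U_i^\top\mathcal E_i$. Keep $jc$ only if $c$ is the last nonzero position of a vector in $V_j\mathcal F_j$. The number of such positions is the dimension of the subspace, so this deletes at most $2\varepsilon K^2$ further edges. A surviving triangle would give two vectors with nonzero inner product, contrary to (ii).

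**Theorem 2** (Rank with small experts, proof in Appendix C). *The following statements hold.*

*(i) We have $\rho(K,r,s)\le K(r+s)/2$. Equality holds if $(r,s)=(mr_0,ms_0)$ for positive integers $m$ and $s_0\le r_0$ such that $r_0+s_0$ is even and $\binom{r_0}{(r_0+s_0)/2}$ divides $K$.*

*(ii) For an absolute constant $C$,*
$$\rho(K,r,s)\le\frac{C}{(\log^*K)^{1/3}}\,(Kr+K^2s).$$

*(iii) For fixed $\gamma>0$ and $r\ge K^{1+\gamma}s$, we have $\rho(K,r,s)=(1-o(1))K^2s$. Moreover, $\rho(K,Ks,s)\ge K^{2-o(1)}s$.*

*The two upper bounds hold over every field.*

**Remark 2.** By (i), the full gain of Chen et al. requires an active expert of rank $r$. Half of the gain survives when $s/r$ is an arbitrarily small constant and $K$ is large. By (ii), no constant fraction survives when $s=O(r/K)$.

### 3.3 Least Squares Regression

Rank bounds alone do not control approximation, because a matrix close to a Monarch matrix can have blocks of large rank. We therefore treat the regression problem directly.

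For a target $W$ and $x\sim\mathcal N(0,I)$, the test error of $\widehat W$ is $\mathbb E\|\widehat Wx-Wx\|_2^2=\|\widehat W-W\|_F^2$. Say that the mixing weights have *dynamic range at most $\kappa$* if $|a_{ij}|\le\kappa|a_{i'j'}|$ whenever $a_{i'j'}\neq0$. Zero weights are allowed. Let $R_\kappa(W,r)$ be the infimum of the test error over ZipMoE-I matrices of width $r$ with such weights. The factors $U_i,V_j$ are unrestricted.

**Theorem 3** (Proof in Appendix D). *Let $W$ have spectral norm at most $1$ and block rank at most $s$.*

*(i) For an absolute constant $C$, every $r$ and every $\kappa\ge1$,*
$$R_\kappa(W,r)\ \ge\ \|W\|_F^2-C\,\frac{1+\log_K\kappa}{(\log^*K)^{1/6}}\,(Kr+K^2s).$$

*(ii) For fixed $\gamma>0$ and $r\ge K^{1+\gamma}s$, we have $R_1(W,r)\le o(1)\|W\|_F^2$.*

*(iii) For every integer $n\ge1$, if $r\ge3^nKs$ and $\log_K\kappa\ge4nK^{2/n}$, then $R_\kappa(W,r)\le s$.*

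*(iv) If $K$ is a power of two, then $W$ is a product of two ZipMoE-I matrices of width $Ks$, with mixing weights $\pm1$ and intermediate dimension $K^2s$.*

**Corollary 1.** *Let $W$ be an orthogonal matrix of order $d=K^2s$ and block rank $s$. If $r=O(Ks)$ and $\kappa=K^{O(1)}$, then $R_\kappa(W,r)=(1-o(1))d$. ZipMoE-II has error zero at $r=Ks$.*

*Proof of Corollary 1.* Here $\|W\|_F^2=d$ and $Kr+K^2s=O(d)$, so Theorem 3(i) gives the lower bound. The zero matrix gives the upper bound. The claim about ZipMoE-II was recalled in Section 3.1. □

After a fixed reordering of coordinates, the Monarch matrices of order $K^2$ are the matrices of block rank at most one. Corollary 1 therefore covers every orthogonal Monarch matrix, including the perfect shuffle and the reordered Walsh–Hadamard transform. On these targets, a ZipMoE-I layer with $O(\log K)$-bit fixed-point mixing weights and any constant multiple of the Monarch budget is asymptotically no better than predicting zero.

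Items (ii)–(iv) show that the restrictions on width, dynamic range and depth are each needed.

## 4 APPLICATION: THE RANDOM PERMUTATION TASK

Chen et al. test expressivity by learning a random permutation. For a single layer, our results separate their first two variants.

**Corollary 2.** *Let $P$ be a uniformly random $d\times d$ permutation matrix. Suppose that $K\to\infty$, $K^2\le d$, $r=O(d/K)$ and $\kappa=K^{O(1)}$. Then $R_\kappa(P,r)/d\to1$ in probability. In contrast, ZipMoE-II represents every permutation at width $d/K$ with all parameters in $\{0,1\}$.*

*Proof of Corollary 2.* The number $n_{ij}$ of ones in block $(i,j)$ is hypergeometric with mean $\mu=d/K^2\ge1$. Its variance is at most $\mu$, so $\mathbb E n_{ij}^2\le2\mu^2$.

Fix $\lambda\ge1$ and put $s=\lceil\lambda\mu\rceil$. Obtain $P'$ from $P$ by erasing the blocks with $n_{ij}>s$. The expected number of erased ones is at most $\mathbb E\sum n_{ij}^2/s\le2d/\lambda$. Deactivating the same blocks in any approximation of $P$ shows that $R_\kappa(P,r)\ge R_\kappa(P',r)$. Theorem 3(i), applied to $P'$, now gives
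$$\mathbb E R_\kappa(P,r)\ge(1-2/\lambda-o(1))\,d .$$
Since $\lambda$ is arbitrary and $R_\kappa(P,r)\le d$, the first claim follows.

For the second claim, view the ones of $P$ as the edges of a $(d/K)$-regular bipartite multigraph on the block rows and block columns. By König's theorem it has a proper edge coloring with $d/K$ colors. Let $U_i$ and $V_j$ be the permutation matrices that identify coordinates with colors, and let $M_{ij}$ select the colors of the edges joining $i$ to $j$. □

This is consistent with the small losses that Chen et al. report for ZipMoE-I, since their network has two layers. Suppose that $K$ is a power of two and $K^2\log d=o(d)$. A Chernoff bound shows that $P$ has block rank $(1+o(1))d/K^2$ with high probability. Theorem 3(iv) then represents $P$ exactly by two layers of width $(1+o(1))d/K$. The identity $z=\operatorname{ReLU}(z)-\operatorname{ReLU}(-z)$ accommodates their activation, with hidden dimension $(2+o(1))d$.

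## 5 CONCLUSION

A ZipMoE-I layer cannot assemble its $K$-fold gain in rank from experts of the size that counting allows. Sharing the factors among the experts imposes a Ruzsa–Szemerédi obstruction. The obstruction holds over every field, and it persists in least squares approximation when the mixing weights have polynomial dynamic range. The diagonal mixing of ZipMoE-II avoids it, and so does a second layer.

## 6 LIMITATIONS AND FUTURE WORK

Theorems 2(ii) and 3(i) are asymptotic and give no useful numerical bound for the values of $K$ used in practice. Theorem 2(i) applies at every $K$. We have run no experiments. The target and the layer share one block partition throughout, and Corollary 2 does not cover $K\gg\sqrt d$.

Two quantitative gaps remain. For graphs, Fox (2011) obtains tower height $O(\log(1/\varepsilon))$, and we do not know whether this extends to subspaces. We also do not know the least dynamic range that suffices at width $O(Ks)$. Theorem 3 places it above every polynomial in $K$. It also places it below $\exp(K^\gamma)$ for any fixed $\gamma>0$, with the constant in the width depending on $\gamma$.

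## A CHOOSING REPRESENTATIVES

A *grid* is a pair of partitions $(\mathcal I,\mathcal J)$ of $[K]$. Its *size* is the larger of the two numbers of parts, and its *cells* are the sets $I\times J$. A *system of $k$ representatives* consists of tuples $p=(p_I)\in\prod_{I\in\mathcal I}I^k$ and $q=(q_J)\in\prod_{J\in\mathcal J}J^k$, with repetitions allowed. Given $G\subseteq[K]^2$, a cell $I\times J$ is *complete* if $(p_{I,a},q_{J,b})\in G$ for all $a,b\in[k]$.

The first lemma correlates $p$ with $q$ so that most of $G$ lies in complete cells, while each of $p$ and $q$ stays almost uniform.

**Lemma 1.** *For every integer $k\ge1$ there is a number $T$, at most a tower of twos of height $O(k^3)$, with the following property. Every $G\subseteq[K]^2$ admits a grid of size at most $T$ and a random system of $k$ representatives such that:*

*(a) the laws of $p$ and of $q$ are each within total variation distance $1/k$ of uniform;*

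*(b) the expected number of pairs of $G$ outside complete cells is at most $K^2/k$.*

*Proof.* For $g:[K]^2\to\mathbb R$, let
$$\|g\|_\square=K^{-2}\max_{u,v:[K]\to[0,1]}\Big|\sum_{i,j}u(i)v(j)g(i,j)\Big| .$$
The maximum is attained at indicator functions. Write $\mathbb E[g\mid\mathcal Q]$ for the function obtained by averaging $g$ over each cell of a grid $\mathcal Q$.

We use the weak regularity lemma of Frieze and Kannan (1999) in the following form. If $0\le g\le b$, every grid has a refinement $\mathcal Q$, of size at most $2^{b^2/\beta^2}$ times larger, with $\|g-\mathbb E[g\mid\mathcal Q]\|_\square\le\beta$. Indeed, splitting all parts along a violating rectangle raises the mean square of $\mathbb E[g\mid\mathcal Q]$ by more than $\beta^2$.

Put $\eta=1/(8k)$, $\theta=\eta/k^2$ and $\xi=\theta^2$. For a positive integer $t$, define
$$n=(kt)^2,\qquad \delta=\frac{\xi\,\eta^{2n+2}}{2nt^2},\qquad N=\Big\lceil\frac4{\eta^2\delta^2}\Big\rceil,\qquad t^+=t\,2^{N^2}.$$
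Call a cell *sparse* if $G$ has density less than $\eta$ in it.

*Step 1: Discarding sparse cells.* Start with the trivial grid, $t=1$ and $S=[K]^2$. Suppose the current grid has a refinement of size at most $t^+$ whose sparse cells inside $S$ cover more than $\theta K^2$ pairs. Then pass to this refinement, remove those cells from $S$, and replace $t$ by $t^+$.

The process stops after at most $1/\theta=8k^3$ rounds. Since $t^+$ is doubly exponential in a polynomial of $k$ and $t$, the final $t$ is at most a tower $T$ of height $O(k^3)$. Let $\mathcal P$ be the final grid, and let $n,\delta,N$ now refer to the final $t$. The set $S$ is a union of cells of $\mathcal P$. Only sparse cells were removed, so $|G\setminus S|\le\eta K^2$.

*Step 2: A pseudorandom weight.* Let $\mathcal Q$ be any refinement of $\mathcal P$ of size at most $t^+$. On each non-sparse cell of $\mathcal Q$ inside $S$, define $f^{\mathcal Q}$ to be the indicator of $G$ divided by the density of $G$ in that cell. Elsewhere put $f^{\mathcal Q}=1$. This function averages to $1$ on every cell of $\mathcal Q$. By the stopping rule, $f=f^{\mathcal Q}$ satisfies
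$$0\le f\le1/\eta,\qquad\sum_{S\setminus G}f\le\theta K^2. \tag{2}$$

Set $\mathcal Q_0=\mathcal P$. For $m=1,\dots,N$, let $f_m=f^{\mathcal Q_{m-1}}$, and use weak regularity to refine $\mathcal Q_{m-1}$ to a grid $\mathcal Q_m$ with $\|f_m-\mathbb E[f_m\mid\mathcal Q_m]\|_\square\le\delta/2$. The size of $\mathcal Q_m$ is at most $t2^{Nm}\le t^+$, so every $f_m$ is defined.

The functions $D_m=\mathbb E[f_m\mid\mathcal Q_m]-1$ satisfy $|D_m|\le1/\eta$ and $\mathbb E[D_m\mid\mathcal Q_{m-1}]=0$. Hence they are pairwise orthogonal. The average $f=\frac1N\sum_mf_m$ satisfies (2). Since the cut norm is at most the root mean square, it also satisfies
$$\|f-1\|_\square\le\frac\delta2+\frac1{\eta\sqrt N}\le\delta .$$

*Step 3: Sampling.* Call a cell $I\times J$ of $\mathcal P$ *large* if $|I|,|J|\ge\eta K/t$. The other cells cover at most $2\eta K^2$ pairs. On a large cell, the cut norm of $f-1$, normalized by $|I||J|$, is at most $\delta t^2/\eta^2=\xi\eta^{2n}/(2n)$. Define
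$$w(p,q)=\prod_{I\times J\text{ large}}\ \prod_{a,b\in[k]}f(p_{I,a},q_{J,b}).$$
This product has at most $n$ factors.

We use the usual counting argument. Consider any product of at most $2n$ factors with values in $[0,1/\eta]$, each depending on a different pair of independent uniform variables. Replacing one factor $f(p_{I,a},q_{J,b})$ of a large cell by $1$ changes the expectation by at most $\xi/(2n)$. To see this, fix all other variables. The remaining factors then form a product of two nonnegative one-variable functions bounded by $\eta^{-2n}$, and the cut norm bound applies.

Consequently, for independent uniform $p,q,q'$,
$$Z:=\mathbb E\,w(p,q)\ge1-\xi,\qquad\mathbb E\,w(p,q)w(p,q')\le1+\xi .$$
Draw $(p,q)$ with density $w/Z$ relative to the uniform law. The density of $p$ has variance at most $(1+\xi)/(1-\xi)^2-1\le4\xi$. Its total variation distance from uniform is therefore at most $\sqrt\xi\le1/k$. The same argument applies to $q$, which proves (a).

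Now fix a large cell $I\times J$ and $a,b\in[k]$. Replacing all the other factors of $w$ by $1$ gives
$$\Pr\big[(p_{I,a},q_{J,b})\notin G\big]\le\frac1Z\Big(\frac1{|I||J|}\sum_{(I\times J)\setminus G}f+\xi\Big).$$
Multiply by $|I||J|$, and sum over $a,b$ and over the large cells in $S$. By (2), the incomplete large cells in $S$ cover at most $2k^2(\theta+\xi)K^2\le4\eta K^2$ pairs in expectation. Adding $G\setminus S$ and the cells that are not large gives at most $7\eta K^2\le K^2/k$. This proves (b). □

Call $\ell:[K]\times[K]^k\to[0,r]$ an *$r$-score* if it is symmetric in its last $k$ arguments and
$$\sum_{a=0}^k\ell\big(i_a;(i_b)_{b\ne a}\big)\le r\qquad\text{for all }i_0,\dots,i_k\in[K].$$

**Lemma 2.** *Let $G\subseteq[K]^2$, and let $\ell,\ell'$ be $r$-scores. There are a grid of size at most $T$ and a system of $k$ representatives such that at most $5K^2/k$ pairs of $G$ lie outside complete cells, and*
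$$\sum_I\sum_{i\in I}\ell(i;p_I)+\sum_J\sum_{j\in J}\ell'(j;q_J)\le5Kr/k .$$

*Proof.* Use the grid of Lemma 1. If $p$ is uniform, exchangeability shows that the first double sum has expectation at most $Kr/(k+1)$. This sum lies in $[0,Kr]$, so by (a) its expectation under the law of Lemma 1 is at most $2Kr/k$. The same holds for the second sum.

Divide both sums by $Kr$, and add $K^{-2}$ times the number of pairs of $G$ outside complete cells. The total has expectation at most $5/k$. Choose an outcome in which it is at most $5/k$. □

Given representatives, let $\bar U_I$ be the vertical stack of $U_{p_{I,1}},\dots,U_{p_{I,k}}$, and let $\bar V_J$ be the horizontal concatenation of $V_{q_{J,1}},\dots,V_{q_{J,k}}$. If $I\times J$ is complete, then $\bar U_I\bar V_J$ is a $k\times k$ array of experts indexed by pairs of $G$.

## B PROOF OF THEOREM 1

Let $\mathcal X_i$ be the row space of $U_i$, and define
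$$\ell(i_0;i_1,\dots,i_k)=\dim(\mathcal X_{i_0}+\dots+\mathcal X_{i_k})-\dim(\mathcal X_{i_1}+\dots+\mathcal X_{i_k}).$$
The dimension that a space adds to all the others is at most what it adds to its predecessors. The latter increments sum to at most $r$, so $\ell$ is an $r$-score. Define $\ell'$ in the same way from the column spaces of the $V_j$. Apply Lemma 2 with $k=\lceil5/\varepsilon\rceil$, and put $B=k^2T$.

For a complete cell, $\operatorname{rank}(\bar U_I\bar V_J)\le k^2s$. Hence the space
$$\mathcal Z_I=\{u\in\operatorname{row}\bar U_I:\ u\bar V_J=0\text{ whenever }I\times J\text{ is complete}\}$$
has codimension at most $Bs$ in $\operatorname{row}\bar U_I$. For $i\in I$ and $j\in J$, set
$$\mathcal E_i=\{y:\ y^\top U_i\in\mathcal Z_I\},\qquad\mathcal F_j=\{x:\ V_jx\in\operatorname{col}\bar V_J\}.$$
Then $\operatorname{codim}\mathcal E_i\le\ell(i;p_I)+Bs$ and $\operatorname{codim}\mathcal F_j=\ell'(j;q_J)$. Summing gives (i).

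If $(i,j)$ lies in a complete cell, then $y^\top U_iV_jx=0$ on $\mathcal E_i\times\mathcal F_j$ by the definition of $\mathcal Z_I$. At most $\varepsilon K^2$ pairs of $G$ lie in other cells, which gives (ii). □

## C PROOF OF THEOREM 2

**Proof of Item i.** Put $x_i=\operatorname{rank}U_i$, $y_j=\operatorname{rank}V_j$ and $n=r+s$. Sylvester's inequality gives $x_i+y_j\le n$ for every active pair.

Choose $\theta$ uniformly in $[0,n]$. Select the block rows with $x_i\le\theta$ and the block columns with $y_j\le n-\theta$. Every active block lies in a selected row or column. The rank of the layer is therefore at most the sum of the selected $x_i$ and $y_j$. This sum has expectation
$$\sum_ix_i(1-x_i/n)+\sum_jy_j(1-y_j/n)\le2K\cdot\frac n4=\frac{K(r+s)}2 .$$

For equality, put $h=(r_0+s_0)/2$. It suffices to treat $m=1$ and $K=\binom{r_0}h$. The general case follows by tensoring the factors with $I_m$ and repeating the mixing matrix along a block diagonal.

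Index the block rows and block columns by the $h$-subsets of $[r_0]$. Let $U_S=V_S$ be the diagonal indicator matrix of $S$. Activate $(S,S')$ when $|S\cap S'|=s_0$, so that every active expert has rank $s_0$.

Up to zero rows and columns, the layer is the direct sum over $c\in[r_0]$ of the matrices $(a_{SS'})_{S,S'\ni c}$. The support of each is a regular bipartite graph of degree $\binom{h-1}{s_0-1}\ge1$, so it has a perfect matching. Generic active weights therefore make all these matrices invertible. The rank is then $\sum_S|S|=Kh$.

**Proof of Item ii.** Apply Theorem 1 to the set of active pairs. Restrict the bilinear form of $\widehat W$ to $\bigoplus\mathcal E_i\times\bigoplus\mathcal F_j$. The restriction has at most $\varepsilon K^2$ nonzero blocks, each of rank at most $s$. Restricting lowers the rank by at most the total codimension, so
$$\operatorname{rank}\widehat W\le\varepsilon K^2s+\varepsilon Kr+BKs .$$
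For large $K$ we can choose $\varepsilon=O((\log^*K)^{-1/3})$ with $B\le\sqrt K$, which gives the claim. Bounded $K$ is covered by (1) after enlarging $C$.

**Proof of Item iii.** We first describe a construction that is also used in Appendix D. Let $W$ have block rank at most $s$, and factor $W_{ij}=X_{ij}Y_{ij}$ with inner dimension $s$. Let $\chi$ be a proper edge coloring of a bipartite graph $G\subseteq[K]^2$ with $t$ colors. Define factors of width $ts$, with one group of $s$ inner coordinates for each color $c$:
$$U_i^{(c)}=X_{ij}\quad\text{and}\quad V_j^{(c)}=Y_{ij}\qquad\text{whenever }\chi(i,j)=c. \tag{3}$$
All other groups are zero. Suppose every color class is an induced matching. Then, for $(i,j)\in G$, the only color present at both $i$ and $j$ is $\chi(i,j)$, so $U_iV_j=W_{ij}$. Taking $(a_{ij})$ to be the indicator of $G$ reproduces $W$ on $G$ and gives zero elsewhere.

We use the following theorem of Alon, Moitra and Sudakov (2013; Theorem 2.6 of the arXiv version). For every $\gamma>0$ there is an integer $C_\gamma$ such that, for all large even $n$, some graph on $N=C_\gamma^n$ vertices misses only $o(N^2)$ edges and is an edge-disjoint union of at most $N^{1+\gamma/2}$ induced matchings.

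Take the least such $N\ge2K$, and keep the edges between two disjoint, randomly chosen and randomly labeled sets of $K$ vertices. For large $K$, this gives a random $G\subseteq[K]^2$ that splits into at most $K^{1+\gamma}$ induced matchings. Each pair belongs to $G$ with the same probability $1-o(1)$.

Fix an outcome with $|G|=(1-o(1))K^2$, and apply (3) to a permutation matrix with $s$ ones per block. The resulting layer has rank $|G|s$, which together with (1) proves the first claim. Keeping only the $K$ largest matchings gives width $Ks$ and rank at least $(1-o(1))K^{2-\gamma}s$. Since $\gamma$ is arbitrary, the second claim follows. □

## D PROOF OF THEOREM 3

In Appendix B, most of $U_i$ lay in the span of its representatives. Here we also need the coefficients to be bounded.

**Lemma 3.** *Let $U$ and $\bar U$ be real matrices with $r$ columns. Let $H$ be the orthogonal projector onto the column space of $\binom U{\bar U}$, and let $H_{00}$ be its diagonal block corresponding to $U$. There are an orthogonal projector $\Lambda$ and a matrix $L$ such that*
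$$\Lambda U=L\bar U,\qquad\|L\|_2\le1,\qquad\operatorname{rank}(I-\Lambda)\le2\operatorname{Tr}H_{00}.$$

*Proof.* Let $H_{01}$ be the upper right block of $H$. Since $H$ fixes the stacked matrix, $(I-H_{00})U=H_{01}\bar U$. Since $H^2=H$, we have $H_{01}H_{01}^\top=H_{00}-H_{00}^2$.

Let $\Lambda$ project onto the eigenspaces of $H_{00}$ with eigenvalue at most $1/2$. At most $2\operatorname{Tr}H_{00}$ eigenvalues exceed $1/2$, which gives the rank bound. Put $L=(I-H_{00})^{-1}\Lambda H_{01}$, with the inverse taken on the range of $\Lambda$. Then $\Lambda U=L\bar U$. The nonzero eigenvalues of $LL^\top$ have the form $h/(1-h)$ with $h\le1/2$, so $\|L\|_2\le1$. □

**Proof of Item i.** We have $\|W_{ij}\|_F^2\le s$, and so $\|W\|_F^2\le K^2s$. By enlarging $C$ we may therefore assume that $K$ is large. Let $\widehat W$ be a ZipMoE-I matrix of width $r$ and dynamic range at most $\kappa$.

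*Reduction to one scale.* If $\|\widehat W_{ij}\|_F>2\sqrt s$, then setting $a_{ij}=0$ lowers the error and does not increase the dynamic range. So we may assume that $\|\widehat W_{ij}\|_F\le2\sqrt s$ for all $i,j$. Since
$$\|W-\widehat W\|_F^2\ge\|W\|_F^2-2\langle W,\widehat W\rangle ,$$
it suffices to bound the inner product.

Split the active pairs into at most $1+4\log_K\kappa$ classes, within each of which the $|a_{ij}|$ differ by a factor of at most $K^{1/4}$. The inner product is additive over the classes. Fix one class $G$ and set all other weights to zero. Rescale the $U_i$ by a common factor, and the weights by its inverse, so that
$$1\le|a_{ij}|\le K^{1/4},\quad\text{and hence}\quad\|U_iV_j\|_F^2\le4s,\qquad\text{for }(i,j)\in G .$$
It remains to show that $\langle W,\widehat W\rangle\le O((\log^*K)^{-1/6})(Kr+K^2s)$.

*Choice of representatives.* Let $\ell(i_0;i_1,\dots,i_k)$ be the number $\operatorname{Tr}H_{00}$ of Lemma 3, where $U=U_{i_0}$ and $\bar U$ is the stack of $U_{i_1},\dots,U_{i_k}$. The traces of the $k+1$ diagonal blocks of $H$ sum to $\operatorname{rank}H\le r$, so $\ell$ is an $r$-score. Define $\ell'$ in the same way from the $V_j^\top$.

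Choose $k=\Theta((\log^*K)^{1/3})$ such that $k^2T\le K^{1/4}$. Apply Lemma 2, and then Lemma 3. For $i\in I$ and $j\in J$ we obtain orthogonal projectors $\Lambda_i,\Gamma_j$ and contractions $L_i,L_j'$ with
$$\Lambda_iU_i=L_i\bar U_I,\qquad V_j\Gamma_j=\bar V_JL_j' .$$
Let $\Lambda$ and $\Gamma$ be the block diagonal projectors with blocks $\Lambda_i$ and $\Gamma_j$. Their coranks sum to at most $10Kr/k$. We split $\langle W,\widehat W\rangle$ into three parts.

*The discarded directions.* The matrix $\widehat W-\Lambda\widehat W\Gamma$ has rank at most $10Kr/k$. Its Frobenius norm is at most $\|\widehat W\|_F\le2K\sqrt s$, because $X\mapsto\Lambda X\Gamma$ is an orthogonal projection. As $\|W\|_2\le1$, its inner product with $W$ is at most its nuclear norm, which is at most
$$\sqrt{10Kr/k}\cdot2K\sqrt s\le\sqrt{10/k}\,(Kr+K^2s). \tag{4}$$

*Blocks of $\Lambda\widehat W\Gamma$ outside complete cells.* At most $5K^2/k$ of these are nonzero, and each contributes at most $\sqrt s\cdot2\sqrt s$. Their total is at most
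$$10K^2s/k. \tag{5}$$

*Blocks of $\Lambda\widehat W\Gamma$ in complete cells.* For a complete cell put $N_{IJ}=\bar U_I\bar V_J$, so that $\|N_{IJ}\|_F^2\le4k^2s$. A pair $(i,j)\in G\cap(I\times J)$ contributes
$$a_{ij}\operatorname{Tr}\big(W_{ij}^\top L_iN_{IJ}L_j'\big)\le K^{1/4}\sqrt s\,\big\|W_{ij}^\top L_iN_{IJ}\big\|_F ,$$
because the matrix inside the trace has rank at most $s$.

The matrix $\sum_jW_{ij}W_{ij}^\top$ is a diagonal block of $WW^\top$, so it has norm at most $1$. For each $i\in I$ it follows that
$$\sum_{j\in J}\big\|W_{ij}^\top L_iN_{IJ}\big\|_F^2\le\|L_iN_{IJ}\|_F^2\le4k^2s .$$
There are at most $KT$ choices of $(i,J)$ and at most $K^2$ pairs $(i,j)$. By the Cauchy–Schwarz inequality, the total contribution is at most
$$K^{1/4}\sqrt s\cdot K\cdot\sqrt{4k^2sKT}=2k\sqrt T\,K^{7/4}s\le2K^{15/8}s. \tag{6}$$

Adding (4), (5) and (6) gives the required bound.

**Proof of Item ii.** Apply (3) with the random graph $G$ of Appendix C. The mixing weights lie in $\{0,1\}$, and the error is $\sum_{(i,j)\notin G}\|W_{ij}\|_F^2$. Its expectation is $o(1)\|W\|_F^2$.

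**Proof of Item iii.** Identify $[K]$ with a subset of $\{0,\dots,m-1\}^n$, where $m=\lceil K^{1/n}\rceil$. Apply (3) to $G=[K]^2$ with $\chi(i,j)=i+j$, which uses at most $(2m-1)^n\le3^nK$ colors. By the singular value decomposition, we may take all $X_{ij}$ and $Y_{ij}$ to be contractions.

Put $\tau=K^{-2}$. Multiply $U_i^{(c)}$ by $\tau^{\|c-i\|^2}$, multiply $V_j^{(c)}$ by $\tau^{\|j\|^2-2\langle j,c\rangle}$, and set $a_{ij}=\tau^{2\langle i,j\rangle}$. In terms of the unscaled groups,
$$\widehat W_{ij}=\sum_c\tau^{\|c-i-j\|^2}\,U_i^{(c)}V_j^{(c)} .$$
The term $c=i+j$ equals $W_{ij}$. Fewer than $K$ other terms are nonzero, and each has Frobenius norm at most $\tau\sqrt s$. The error is therefore at most $K^2(K\tau\sqrt s)^2=s$. The dynamic range is at most $\tau^{-2n(m-1)^2}\le K^{4nK^{2/n}}$.

**Proof of Item iv.** Identify $[K]$ with $\mathbb F_2^{\log_2K}$, and apply (3) to $G=[K]^2$ with $\chi(i,j)=i+j$. Then $W_{ij}=U_iM_{ij}V_j$, where $M_{ij}$ is the coordinate projector onto the group $i+j$.

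Put $h_{il}=(-1)^{i\cdot l}$, and let $D_l$ be the diagonal matrix equal to $h_{lc}$ on group $c$. Orthogonality of characters gives $M_{ij}=\frac1K\sum_lh_{il}D_lh_{lj}$. Hence $W=W'W''$, where
$$W'_{il}=h_{il}\,U_i\,(D_l/K),\qquad W''_{lj}=h_{lj}\,I_{Ks}\,V_j .$$
Both factors are ZipMoE-I matrices of width $Ks$ with mixing weights $\pm1$. □
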